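\documentclass[draftcls, onecolumn]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{deff}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\ee}{\varepsilon}
\newcommand{\sg}{\varsigma}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hp}{\widehat{\varphi}}
\newcommand{\ow}{\overline{\omega}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Orlicz addition for noncommutative measures and a stable dual Orlicz-Brunn-Minkowski inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dual functional Orlicz-Brunn-Minkowski inequality of Hou and Ye is extended from measures to normal positive functionals on an arbitrary von Neumann algebra (faithful ones, if the function defining the addition is decreasing). Only ordinary convexity or concavity of this function is assumed. The inequality is proved with a remainder term, which depends on the Bures distance and a modulus of convexity and has absolute constants. Its order is optimal whenever the lower and upper moduli are comparable. For matrices and for measures, we also obtain the Petz $f$-divergence as a first variation of the total mass; no bound on the ratio of the densities is needed when $f$ is a convex or concave Orlicz function.
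\end{abstract}

\begin{IEEEkeywords}
Bures distance, dual Brunn-Minkowski theory, Orlicz addition, quantum $f$-divergence, stability, trace inequality, von Neumann algebra.
\end{IEEEkeywords}

\section{Introduction}

Suppose that $P_1,\dots,P_m$ are finite measures with densities $p_1,\dots,p_m$ and total masses $a_1,\dots,a_m$. Let $\varphi$ be a function of $m$ variables which increases in all of them or decreases in all of them (the precise classes are recalled in Section \ref{sec-add}), and let $M_\varphi(x)$ be the solution $\lambda$ of $\varphi(x/\lambda)=1$. Hou and Ye \cite{HY} defined the Orlicz sum of $P_1,\dots,P_m$ to be the measure with density $M_\varphi(p_1,\dots,p_m)$. Their dual functional Orlicz-Brunn-Minkowski inequality says that its total mass $V_\varphi$ satisfies
\begin{equation}\label{HY-ineq}
\varphi\left(\frac{a_1}{V_\varphi},\dots,\frac{a_m}{V_\varphi}\right)\ge 1
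\end{equation}
for concave $\varphi$, and the opposite inequality for convex $\varphi$. They determined the equality cases for strictly convex or concave $\varphi$ and positive continuous densities. They also recovered Csisz\'ar's $f$-divergence \cite{Cs} as a first variation of $V_\varphi$, assuming a uniform bound on the ratio of two densities.

Inequality (\ref{HY-ineq}) comes from geometry. It contains the dual Orlicz-Brunn-Minkowski inequality for star bodies \cite{GHWY,ZZX}, which has since been extended to general dual volumes \cite{GHWXY}. Stability in the classical dual Brunn-Minkowski theory was studied by Gardner and Vassallo \cite{GV}. For two measures the difference $V_\varphi-M_\varphi(a)$ is, up to sign, an $f$-divergence, so that lower bounds for it belong to the theory of Pinsker type inequalities (see e.g. \cite{GSS,RW}). All these results concern commuting densities.

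For matrices, the closest results known to us deal with powers. Carlen and Lieb \cite{CL1} proved that
\begin{equation}\label{CL-ineq}
\Tr\Big(\sum_j A_j^p\Big)^{1/p}\ge\Big(\sum_j(\Tr A_j)^p\Big)^{1/p}
\end{equation}
for positive semidefinite $A_j$ and $p\ge1$, with the reverse inequality for $0<p\le1$. The left side is jointly concave for $0<|p|\le1$ and jointly convex for $1\le p\le2$ \cite{Be,CL1,CL2,Hi}. In these ranges a remainder term can be imported from the commutative case by pinching. For $p>2$ there is neither convexity nor concavity \cite{CL1}, and that route is closed.

This paper shows that (\ref{HY-ineq}) needs neither commutativity nor any form of operator convexity, and that it is always accompanied by a remainder. We define $V_\varphi$ for nonzero normal positive functionals on any von Neumann algebra, assumed faithful when $\varphi$ is decreasing. For every convex or concave $\varphi$ considered in \cite{HY}, Theorem \ref{main} states that $V_\varphi-M_\varphi(a)$ has the sign predicted by (\ref{HY-ineq}), and that
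$$\left|\frac{V_\varphi}{M_\varphi(a)}-1\right|\ge\frac13\,\omega_*\!\left(\frac d6\right),\qquad \omega_*(t)=t^2\min_{t\le u\le1/2}\frac{\omega(u)}{u^2}.$$
Here $d$ is the largest Bures distance between the normalized functionals, and $\omega$ is a modulus of convexity of $\varphi$ at the single point $a/M_\varphi(a)$. For strictly convex or concave $\varphi$, equality therefore forces proportionality, without any continuity assumption.

Section \ref{sec-opt} gives matching examples in terms of the corresponding upper modulus. They also separate the two settings. If $\varphi$ is a sum of functions of one variable and leaves its supporting plane at order $q\ge1$, then the best stability exponent in total variation is $q$ for measures and $\max\{q,2\}$ for matrices. In Section \ref{sec-div} we identify the first variation of $V_\varphi$ with the Petz $f$-divergence, for algebras with a finite trace and a first density with finite spectrum. This covers matrices and measures, and it removes the boundedness assumption of \cite{HY} for convex or concave $f$.

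\section{Orlicz addition for noncommutative measures}\label{sec-add}

We use the classes of \cite{HY}. The class $\Phi_m$ consists of the continuous $\varphi:[0,\infty)^m\to[0,\infty)$ which increase strictly in each variable, vanish at the origin, and tend to infinity along each ray. The class $\Psi_m$ consists of the continuous $\varphi:(0,\infty)^m\to(0,\infty)$ which decrease strictly in each variable and run from $\infty$ to $0$ along each ray. No member of $\Psi_m$ is concave, because a positive concave function on $(0,\infty)$ is nondecreasing. We speak of a \emph{linear} Orlicz addition if $\varphi(x)=\sum_j\varphi_j(x_j)$ with all $\varphi_j\in\Phi_1$ or all $\varphi_j\in\Psi_1$. We always take $m\ge2$.

\subsection{Noncommutative measures and their densities}

A noncommutative measure is a normal positive functional $P$ on a von Neumann algebra $\cM$; its total mass is $P(1)$. For a self-adjoint operator $T$, we write $\{T>\lambda\}$, $\{T\le\lambda\}$, etc., for its spectral projections.

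We need the following facts from Haagerup's theory; see \cite{Ha} and \cite[Chapter II]{Te}. There is a canonical semifinite algebra $\cN\supset\cM$, with a faithful normal semifinite trace $\tau$ and automorphisms $\theta_s$, $s\in\mathbb R$, which fix $\cM$ and satisfy $\tau\circ\theta_s=e^{-s}\tau$. The $\tau$-measurable operators form an ordered $*$-algebra, in which our sums and products are taken. Those with $\theta_s(h)=e^{-s}h$ for all $s$ form an $\cM$-bimodule $L^1(\cM)$. There is a linear order isomorphism $P\mapsto h_P$ from the predual of $\cM$ onto $L^1(\cM)$. With $\tr h_P=P(1)$, one has $\tr(xh_P)=\tr(h_Px)=P(x)$ for $x\in\cM$, and
\begin{equation}\label{haag}
\tau\{h_P>\lambda\}=\tau\{h_P\ge\lambda\}=P(1)/\lambda\qquad(P\ge0,\ \lambda>0).
\end{equation}
The operator $h_P$ is injective if $P$ is faithful. If $\cM$ has a faithful normal semifinite trace $\Tr$ and $P=\Tr(A\,\cdot)$, one may take
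\begin{equation}\label{model}
\cN=\cM\,\overline{\otimes}\,L^\infty(0,\infty),\qquad\tau=\int_0^\infty\Tr(\cdot)\,d\lambda,\qquad h_P(\lambda)=A/\lambda.
\end{equation}
This model suffices for measures and matrices.

The Bures distance $d_B$ is a metric on the normal states, and $\frac12\|\rho-\beta\|\le d_B(\rho,\beta)\le\sqrt2$ \cite{Bu}. Alberti's formula for the transition probability \cite{Al} is equivalent to
\begin{equation}\label{alberti}
d_B(\rho,\beta)^2=\sup\big\{2-\rho(Y)-\beta(Y^{-1}):\ Y\in\cM\text{ positive and invertible}\big\}.
\end{equation}
For probability densities $p,q$, it is the Hellinger distance $\|\sqrt p-\sqrt q\|_2$.

The next lemma collects standard forms of the minimax principle and the law of inertia (cf. \cite{FK}). Parts (i)--(iii) apply to any faithful normal semifinite trace.

\begin{lem}\label{count}
Let $S,T$ be self-adjoint and $\tau$-measurable, and let $e,f$ be projections.

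\noindent{\rm(i)} If $eTe\le0$, then $\tau\{T>0\}\le\tau(1-e)$ and $\tau(e)\le\tau\{T\le0\}$.

\noindent{\rm(ii)} If $S\le T$, then $\tau\{S>0\}\le\tau\{T>0\}$ and $\tau\{S\ge0\}\le\tau\{T\ge0\}$.

\noindent{\rm(iii)} $\tau\{fTf>0\}\le\tau\{T>0\}\le\tau\{fTf>0\}+\tau(1-f)$.

\noindent{\rm(iv)} If $X\in L^1(\cM)$ is self-adjoint and $W\in\cM$ is positive and invertible, then
$$\tau\{X-W>0\}=\tau\{X-W\ge0\}\ge\tr(XW^{-1}),$$
with equality if $X\ge0$.
\end{lem}

\begin{proof}
Recall that $p_1\wedge p_2=0$ implies $\tau(p_1)\le\tau(1-p_2)$ for projections $p_1,p_2$.

(i) The projection $p=e\wedge\{T>0\}$ satisfies $pT_+p=pTp\le0$. Hence $T_+^{1/2}p=0$, and so $p=0$. Both inequalities follow.

(ii) Apply (i) to $S$ with $e=\{T\le0\}$, and to $-T$ with $e=\{S\ge0\}$.

(iii) The argument for (i) gives $\{fTf>0\}\wedge\{T\le0\}=0$, which proves the first inequality. The second is (i) with $e=f-\{fTf>0\}$.

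(iv) Let $C=W^{-1/2}$ and $e=\{T\le0\}$, and let $f$ be the range projection of $C^{-1}e$. Then $1-f$ is the range projection of $C(1-e)$. Thus $f$ is equivalent to $e$, $1-f$ is equivalent to $1-e$, and $fCTCf\le0$. By (i), and by the same argument for $C^{-1}$, neither $\tau\{T>0\}$ nor $\tau\{T\le0\}$ changes when $T$ is replaced by $CTC$. Take $T=\pm(X-W)$. By (\ref{haag}), both traces in (iv) equal $\tr(CXC)_+$. This is at least $\tr(CXC)=\tr(XW^{-1})$, with equality for $X\ge0$.
\end{proof}

\subsection{Orlicz addition: definition and properties}

Let $\bP=(P_1,\dots,P_m)$ be nonzero normal positive functionals on $\cM$, and put $h=(h_{P_1},\dots,h_{P_m})=(h_1,\dots,h_m)$. Whenever $\varphi\in\Psi_m$, the $P_j$ are assumed to be faithful; this corresponds to the positivity of densities required in \cite{HY}. Let $\cA\subset\cN$ be the von Neumann algebra generated by the spectral projections of the $h_j$.

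Call $\psi$ \emph{separable} if $\psi(x)=\sum_j\psi_j(x_j)$ with continuous $\psi_j:[0,\infty)\to\mathbb R$. Then $\psi(h)=\sum_j\psi_j(h_j)$ is $\tau$-measurable and affiliated with $\cA$. For separable functions,
\begin{equation}\label{order}
\psi\le\psi'\quad\Longrightarrow\quad\psi(h)\le\psi'(h),
\end{equation}
because $\sum_j\sup(\psi_j-\psi_j')=\sup(\psi-\psi')\le0$. A general $\varphi$ cannot be evaluated at noncommuting operators, so we test it by its separable minorants.

\begin{deff}\label{def}
A projection $e\in\cA$ is \emph{admissible} if $e\psi(h)e\le e$ for every separable $\psi\le\varphi$. The total mass of the Orlicz sum of $P_1,\dots,P_m$ is
$$V_\varphi(\bP)=\inf_e\tau(1-e)\quad(\varphi\in\Phi_m),\qquad V_\varphi(\bP)=\sup_e\tau(e)\quad(\varphi\in\Psi_m),$$
where $e$ runs over the admissible projections.
\end{deff}

\begin{thm}\label{prop}
Let $\varphi\in\Phi_m\cup\Psi_m$.

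\noindent{\rm(i)} $V_\varphi(t\bP)=tV_\varphi(\bP)$ for $t>0$. If $\varphi\in\Phi_m$, then $V_\varphi(\bP)<\infty$.

\noindent{\rm(ii)} Let $\psi$ be separable. For $\varphi\in\Phi_m$, one has $V_\varphi(\bP)\ge\tau\{\psi(h)>1\}$ if $\psi\le\varphi$, and the reverse inequality if $\psi\ge\varphi$. For $\varphi\in\Psi_m$ and $\psi\le\varphi$, one has $V_\varphi(\bP)\le\tau\{\psi(h)\le1\}$.

\noindent{\rm(iii)} If $\cM=L^\infty(\mu)$ with $\mu$ $\sigma$-finite, then $V_\varphi(\bP)=\int M_\varphi(p_1,\dots,p_m)\,d\mu$. On any $\cM$, if $P_j=a_j\rho$ for one state $\rho$, then $V_\varphi(\bP)=M_\varphi(a)$.

\noindent{\rm(iv)} Suppose that the addition is linear, that $\cM$ has a faithful normal finite trace $\Tr$, and that $P_j=\Tr(A_j\,\cdot)$. Then $V_\varphi(\bP)$ is the trace of
\begin{equation}\label{cake}
\int_0^\infty\Big\{\sum_j\varphi_j(A_j/\lambda)>1\Big\}\,d\lambda\qquad\text{or}\qquad\int_0^\infty\Big\{\sum_j\varphi_j(A_j/\lambda)\le1\Big\}\,d\lambda,
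\end{equation}
according as $\varphi\in\Phi_m$ or $\varphi\in\Psi_m$.
\end{thm}

\begin{proof}
(i) For $t=e^{-s}$, the automorphism $\theta_s$ carries the admissible projections for $\bP$ onto those for $t\bP$, and multiplies traces by $t$. If $\varphi\in\Phi_m$ and $\varphi(t_0,\dots,t_0)=1$, then $e=\bigwedge_j\{h_j\le t_0\}$ is admissible, and $\tau(1-e)\le\sum_jP_j(1)/t_0$.

(ii) The statements for minorants follow from Lemma \ref{count}(i). If $\psi\ge\varphi$, then $\{\psi(h)\le1\}$ is admissible by (\ref{order}).

(iii) In both cases $\cA$ is commutative. Hence $\varphi(h)$ is defined, and $\{\varphi(h)\le1\}$ is admissible. We claim that it is the largest admissible projection.

Let $\varphi(x^0)>1$. Choose $\eta>0$ and a relatively open box $\prod_jU_j$ containing $x^0$ on which $\varphi>1+\eta$. Choose continuous $\chi_j:[0,\infty)\to[0,1]$ which vanish off $U_j$ and equal $1$ near $x_j^0$. Then
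$$\psi(x)=(1+\eta)\Big(\sum_j\chi_j(x_j)-m+1\Big)$$
is a separable minorant of $\varphi$, equal to $1+\eta$ on a neighborhood of $x^0$. Every admissible projection is orthogonal to the joint spectral projection of that neighborhood. Countably many such neighborhoods cover $\{x:\varphi(x)>1\}$, which proves the claim. The two formulas now follow from (\ref{model}) and (\ref{haag}), respectively.

(iv) For $\varphi\in\Phi_m$, use (ii) with $\psi=\varphi$. Let $\varphi\in\Psi_m$. The algebra $\cN$ in (\ref{model}) is finite, so $\varphi(h)=\sum_j\varphi_j(h_j)$ exists as an affiliated operator. As in (\ref{order}), $\{\varphi(h)\le1\}$ is admissible. This gives one inequality.

For the other, apply (ii) to $\psi_k(x)=\sum_j\min\{\varphi_j(x_j),k\}$ with $k>1$. The operators $\psi_k(A/\lambda)$ and $\varphi(A/\lambda)$ have the same compression to $\bigwedge_j\{\varphi_j(A_j/\lambda)\le k\}$, whose complement has trace tending to $0$. By Lemma \ref{count}(iii),
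$$\Tr\{\psi_k(A/\lambda)\le1\}\longrightarrow\Tr\{\varphi(A/\lambda)\le1\}.$$
The left side is at most $\Tr\{\varphi_1(A_1/\lambda)\le1\}$, which is integrable in $\lambda$. Dominated convergence finishes the proof.
\end{proof}

\noindent{\bf Remark.} The $\sigma$-finiteness in (iii) is harmless, as $\mu$ may be restricted to the set where $\sum_jp_j>0$. The operator (\ref{cake}) is the linear Orlicz sum itself. It equals $(\sum_jA_j^p)^{1/p}$ when $\varphi_j(t)=t^p$ with $p\ne0$. For positive definite $n\times n$ matrices, each ordered eigenvalue of $\sum_j\varphi_j(A_j/\lambda)$ is strictly monotone in $\lambda$ and crosses $1$ once. Thus $V_\varphi(\bP)$ is the sum of the $n$ positive roots, counted with nullity, of
\begin{equation}\label{det}
\det\Big(\sum_j\varphi_j(A_j/\lambda)-1\Big)=0.
\end{equation}
Integrals of spectral projections and inertia counts have been used for quantum divergences in \cite{Fr,LHC,YG}.

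\subsection{A stable dual functional Orlicz-Brunn-Minkowski inequality}

Let $\varphi\in\Phi_m\cup\Psi_m$ be convex or concave. Put $\sg=1$ if $\varphi\in\Phi_m$ is convex, and $\sg=-1$ otherwise. With $a_j=P_j(1)$ and $\rho_j=P_j/a_j$, define
$$\delta(\bP)=\sg\left(\frac{V_\varphi(\bP)}{M_\varphi(a)}-1\right),\qquad d(\bP)=\max_{i,j}d_B(\rho_i,\rho_j),\qquad\Delta(\bP)=\frac12\max_{i,j}\|\rho_i-\rho_j\|.$$
For measures, (\ref{HY-ineq}) and its reverse say exactly that $\delta(\bP)\ge0$.

Let $b=a/M_\varphi(a)$, $\hp(y)=\varphi(b_1y_1,\dots,b_my_m)$ and $\one=(1,\dots,1)$. Then $\hp(\one)=1$, and Theorem \ref{prop}(i) gives
\begin{equation}\label{normal}
V_\varphi(\bP)=M_\varphi(a)\,V_{\hp}(\rho_1,\dots,\rho_m).
\end{equation}
Fix an affine function $\ell$ supporting $\hp$ at $\one$. By strict monotonicity, its slopes are all positive or all negative. Hence $\ell(y)=1+\Gamma(\langle w,y\rangle-1)$, where $w_j>0$, $\sum_jw_j=1$, and $\Gamma$ is positive for $\Phi_m$ and negative for $\Psi_m$. The function $E=|\hp-\ell|/|\Gamma|$ is convex, vanishes at $\one$, and satisfies
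\begin{equation}\label{split}
\frac{\hp(y)-1}{\Gamma}=\langle w,y\rangle-1+\sg E(y).
\end{equation}
For $u,t\in(0,1/2]$, define
$$\omega(u)=\min_{\|y-\one\|_\infty=u}E(y),\qquad\omega_*(t)=t^2\min_{t\le u\le1/2}\frac{\omega(u)}{u^2},\qquad\omega_*(0)=0.$$
The function $\omega_*$ is nondecreasing. The left side of (\ref{split}) increases in each variable. Evaluating it at the point with $j$th coordinate $1-\sg u$ and all other coordinates $1$, we obtain
\begin{equation}\label{small}
\omega(u)\le u\min_jw_j\le u/2.
\end{equation}

\begin{thm}\label{main}
Let $\cM$ be any von Neumann algebra and let $\varphi\in\Phi_m\cup\Psi_m$ be convex or concave. Let $P_1,\dots,P_m$ be nonzero normal positive functionals on $\cM$, faithful if $\varphi\in\Psi_m$. Then
\begin{equation}\label{main-ineq}
\delta(\bP)\ge\frac13\,\omega_*\!\left(\frac{d(\bP)}6\right)\ge\frac13\,\omega_*\!\left(\frac{\Delta(\bP)}6\right)\ge0.
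\end{equation}
If $E$ vanishes only at $\one$, and in particular if $\varphi$ is strictly convex or strictly concave, then $\delta(\bP)=0$ exactly when $P_1,\dots,P_m$ are proportional.
\end{thm}

\begin{proof}
By (\ref{normal}), we may assume that $P_j=\rho_j$ and $\varphi=\hp$. Write $V=V_\varphi(\bP)$ and $d=d(\bP)$. If $d=0$, then $V=1$ by Theorem \ref{prop}(iii). Assume $d>0$, and let $\beta=\sum_iw_i\rho_i$. By the triangle inequality there is an index $j$ such that $\rho=\rho_j$ satisfies $d_B(\rho,\beta)\ge d/2$. Set
$$r=\frac d6,\qquad K=\min_{r\le u\le1/2}\frac{\omega(u)}{u^2},\qquad\kappa=\frac K8.$$
Then $r^2\le1/18$. By (\ref{small}), $K\le4\omega(1/2)\le2\min_iw_i\le1$. In particular, $0\le\kappa\le\min\{1/8,w_j\}$.

\vskip2mm\noindent\emph{Step 1: a separable comparison function.} Let $g(t)=(t-1)^2/(t+1)$. We claim that
\begin{equation}\label{minor}
E(y)\ge\kappa\big(g(y_j)-r^2\big)\quad\text{for all }y.
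\end{equation}
Put $u=\|y-\one\|_\infty$, so that $g(y_j)\le\min\{u,u^2\}$. If $u\le r$, the right side of (\ref{minor}) is nonpositive. If $r\le u\le1/2$, then $E(y)\ge Ku^2$. If $u\ge1/2$, convexity gives $E(y)\ge2u\,\omega(1/2)\ge Ku/2$. This proves the claim.

Write $R=h_\rho$ and $B=h_\beta=\sum_iw_ih_i$, and let
$$T=B-1+\sg\kappa\big(g(R)-r^2\big).$$
By (\ref{split}) and (\ref{minor}), the separable function $\psi(y)=\ell(y)+\Gamma\sg\kappa(g(y_j)-r^2)$ is a minorant of $\varphi$ if $\Gamma\sg>0$. It is a majorant in the remaining case, where $\varphi\in\Phi_m$ is concave. As $\psi(h)=1+\Gamma T$, Theorem \ref{prop}(ii) yields
\begin{equation}\label{step1}
V\ge\tau\{T>0\}\quad\text{if }\sg=1,\qquad V\le\tau\{T\ge0\}\quad\text{if }\sg=-1.
\end{equation}

\vskip2mm\noindent\emph{Step 2: completing a square.} We use the device behind the variational formulas of Pusz and Woronowicz \cite{PW} and Kosaki \cite{Ko}. Let $Z\in\cM$ be self-adjoint with $\|Z\|\le1/2$, and put $Q=(R+1)^{-1/2}(R-1)-(R+1)^{1/2}Z$. Expanding $Q^*Q\ge0$ gives
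$$g(R)\ge R-(1-Z)R(1-Z)-2Z-Z^2.$$
Therefore $\sg\big(T-(X-W)\big)\ge0$, where
\begin{align*}
X&=B+\sg\kappa\big(R-(1-Z)R(1-Z)\big)\in L^1(\cM),\\
W&=1+\sg\kappa\big(r^2+2Z+Z^2\big)\in\cM.
\end{align*}
Since $\|r^2+2Z+Z^2\|\le3/2$, we have $W\ge13/16$. If $\sg=-1$, then $X\ge0$, because $B\ge w_jR\ge\kappa R$.

For either sign, (\ref{step1}) and Lemma \ref{count}(ii),(iv) now give $\delta(\bP)\ge\sg\big(\tr(XW^{-1})-1\big)$. As $W$ commutes with $Z$ and $\beta(1)=1$, this reads
\begin{equation}\label{step2}
\delta(\bP)\ge\kappa\Big[\rho\big((2Z-Z^2)W^{-1}\big)-\beta\big((2Z+Z^2)W^{-1}\big)-r^2\beta(W^{-1})\Big].
\end{equation}

\vskip2mm\noindent\emph{Step 3: the choice of $Z$.} All operators in (\ref{step2}) are functions of $Z$, so they can be compared as scalars. Let $W_0=1+\sg\kappa r^2$, a positive number not exceeding $145/144$. From $|2Z\pm Z^2|\le\frac52|Z|$ we get
$$\big|(2Z\pm Z^2)(W^{-1}-W_0^{-1})\big|\le\frac{25}{4}\cdot\frac18\cdot\frac{16}{13}\cdot\frac{Z^2}{W_0}\le\frac{Z^2}{W_0}.$$
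Hence the bracket in (\ref{step2}) is at least
$$\frac{\rho(2Z-2Z^2)-\beta(2Z+2Z^2)}{W_0}-\frac{16}{13}\,r^2.$$
Given a positive invertible $Y\in\cM$, take $Z=\frac12(1-Y)(1+Y)^{-1}$. Since $4Y\le(1+Y)^2$,
\begin{align*}
2Z-2Z^2&=\tfrac12\big(1-4Y^2(1+Y)^{-2}\big)\ge\tfrac12(1-Y),\\
2Z+2Z^2&=\tfrac12\big(4(1+Y)^{-2}-1\big)\le\tfrac12(Y^{-1}-1).
\end{align*}
Take the supremum over $Y$, and use (\ref{alberti}) and $d_B(\rho,\beta)\ge3r$. We conclude that
$$\delta(\bP)\ge\kappa r^2\left(\frac92\cdot\frac{144}{145}-\frac{16}{13}\right)\ge3\kappa r^2=\frac38\,\omega_*(r).$$
This proves the first inequality in (\ref{main-ineq}). The second follows from $\Delta(\bP)\le d(\bP)$.

Finally, if $E$ vanishes only at $\one$, then $K>0$ by compactness. Thus $\delta(\bP)>0$ whenever $d>0$.
\end{proof}

\subsection{Special cases and applications}

Take $\cM=L^\infty(A,\mu)$ for a measurable set $A$. By Theorem \ref{prop}(iii), the assertion $\delta(\bP)\ge0$ is the inequality of Hou and Ye on $A$. (Summands which vanish on $A$ are removed by restricting $\varphi$ to a coordinate face.) Theorem \ref{main} adds a remainder in the Hellinger distance and gives the equality cases for measurable densities.

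Let $K_1,\dots,K_m$ be star bodies in $\mathbb R^n$, and suppose that $\varphi_0(z)=\varphi(z_1^{1/n},\dots,z_m^{1/n})$ is convex or concave. On the sphere, let $np_j$ be the $n$th power of the radial function of $K_j$. Then $a_j$ is the volume of $K_j$, and $V_{\varphi_0}(\bP)$ is the volume of the radial Orlicz sum. Also, $\|\rho_i-\rho_j\|$ is the volume of the symmetric difference of the dilates of $K_i$ and $K_j$ of volume one. So (\ref{main-ineq}) is a stability estimate for the inequality of \cite{GHWY}.

For powers, we obtain a remainder in (\ref{CL-ineq}) which does not depend on the size of the matrices and includes the ranges $p>2$ and $p<-1$.

\begin{cor}
Let $p\ne0,1$ and let $A_1,\dots,A_m$ be nonzero positive semidefinite matrices, positive definite if $p<0$. Put $a_j=\Tr A_j$, and let $d$ be the largest Bures distance between the $A_j/a_j$. Then
$$\operatorname{sgn}(p-1)\left(\frac{\Tr(\sum_jA_j^p)^{1/p}}{(\sum_ja_j^p)^{1/p}}-1\right)\ge\frac{|p-1|\,2^{-|p-2|}}{216}\cdot\frac{\min_ja_j^p}{\sum_ja_j^p}\cdot d^2.$$
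\end{cor}

\begin{proof}
Here $\hp(y)=\sum_jw_jy_j^p$ with $w_j=a_j^p/\sum_ia_i^p$, and $\Gamma=p$. Taylor's formula on $[1/2,3/2]$ gives $\omega(u)\ge\frac12|p-1|\,2^{-|p-2|}u^2\min_jw_j$. Apply Theorem \ref{main} and Theorem \ref{prop}(iv).
\end{proof}

\section{Optimality of the remainder term}\label{sec-opt}

Fix a convex or concave $\varphi\in\Phi_m\cup\Psi_m$, the masses $a_j>0$, and the supporting function $\ell$. The upper moduli are
$$\ow(u)=\max_{\|y-\one\|_\infty\le u}E(y),\qquad\ow_*(t)=t^2\min_{t\le u\le1/2}\frac{\ow(u)}{u^2}.$$
By convexity, $\ow(u)/u$ is nondecreasing.

Parts (i) and (iii) of the next theorem show that both remainders in (\ref{main-ineq}) are optimal, up to constants inside and outside $\omega_*$, when $\ow$ is bounded by a multiple of $\omega$. For the remainder in $\Delta$ this is shown for linear additions. Part (ii) is an elementary estimate of Pinsker type, included for comparison.

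\begin{thm}\label{opt}
Let $0<t\le1/2$. All tuples below have masses $a_1,\dots,a_m$.

\noindent{\rm(i)} There are measures on two points with $d(\bP)\ge t/5$ and $\delta(\bP)\le\ow_*(t)$.

\noindent{\rm(ii)} All measures with $\Delta(\bP)>0$ satisfy $\delta(\bP)\ge\frac45\,\omega(\Delta(\bP)/2)$. There are measures on two points with $\Delta(\bP)=t/4$ and $\delta(\bP)\le\ow(t)$.

\noindent{\rm(iii)} If the addition is linear, there are positive definite $2\times2$ matrices with $\Delta(\bP)\ge ct$ and $\delta(\bP)\le\ow_*(t)$. Here $c>0$ depends only on $\varphi$, $a$ and $\ell$.
\end{thm}

\begin{proof}
Again assume $a=\one$ and $\varphi=\hp$. For measures, put $p=(p_1,\dots,p_m)$ and $S=M_\varphi(p)$. Substitute $y=p/S$ in (\ref{split}), multiply by $S$, and integrate. This gives
\begin{equation}\label{ident}
\delta(\bP)=\int_{\{S>0\}}S\,E(p/S)\,d\mu.
\end{equation}

(i) Let $t\le u\le1/2$ and $\alpha=t^2/(4u^2)\le1/4$. Give the two points $\mu$-masses $\alpha$ and $1-\alpha$. Let $p_2=\dots=p_m=1$, and let $p_1$ take the values $1+u$ and $1-v$, where $v=\alpha u/(1-\alpha)\le1/6$.

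At the first point, $1\le S\le1+u$ and $\|p/S-\one\|_\infty\le u$. At the second, $1-v\le S\le1$ and $\|p/S-\one\|_\infty\le v/(1-v)\le2\alpha u$. By (\ref{ident}),
$$\delta(\bP)\le\tfrac32\alpha\,\ow(u)+\ow(2\alpha u)\le4\alpha\,\ow(u)=t^2\,\ow(u)/u^2.$$
Moreover, $d(\bP)\ge\sqrt\alpha\,(\sqrt{1+u}-1)\ge t/5$. It remains to choose the best $u$.

(ii) The example above with $u=t$ has $\Delta(\bP)=\alpha u=t/4$. For the lower bound, put $r=\Delta(\bP)/2$. Convexity gives
$$E(y)\ge\frac{\omega(r)}r\big(\|y-\one\|_\infty-r\big).$$
Also, $\int\max_j|p_j-S|\,d\mu\ge\Delta(\bP)=2r$ and $\int S\,d\mu\le1+\delta(\bP)$. Thus (\ref{ident}) yields $\delta(\bP)\ge\omega(r)(1-\delta(\bP))$. The claim follows, since $\omega(r)\le1/4$ by (\ref{small}).

(iii) Implied constants in this part depend only on $\varphi$, $a$ and $\ell$. Let $t\le u\le1/2$ and $s=c_0t/u$, with a small constant $c_0\in(0,1)$. Let $A_2=\dots=A_m=\operatorname{diag}(1,1+u)$, and let $A_1$ be the conjugate of this matrix by a rotation whose angle has sine $s$. Let $P_j$ have density $A_j/(2+u)$. Then $\Delta(\bP)=us/(2+u)\ge2c_0t/5$.

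Put $H(y)=(\varphi(y\one)-1)/\Gamma$ and $F(y)=(\varphi(y,1,\dots,1)-1)/\Gamma$. For $1\le\lambda\le1+u$, write
$$y_1=1/\lambda,\qquad y_2=(1+u)/\lambda,\qquad H_i=H(y_i),\qquad k=F(y_2)-F(y_1).$$
The matrix in (\ref{det}), divided by $\Gamma$, is
$$\begin{pmatrix}H_1+ks^2&ks\sqrt{1-s^2}\\ ks\sqrt{1-s^2}&H_2-ks^2\end{pmatrix},$$
and its determinant is $D(\lambda)=H_1H_2+s^2k(H_2-H_1-k)$. Both $k$ and $H_2-H_1-k$ are positive, because $F$ and $H-F$ increase strictly.

Let $\eta=\ow(u)/u\le2\ow(1/2)$. Since $|y_i-1|\le u$, equation (\ref{split}) gives
$$\lambda k=u\big(w_1+O(\eta)\big),\qquad\lambda(H_2-H_1-k)=u\big(1-w_1+O(\eta)\big),$$
and $H_i=(y_i-1)q_i$ with $|q_i-1|\le\eta$ (take $q_i=1$ if $y_i=1$). The $q_i$ are bounded away from zero, because the slopes of the strictly increasing convex or concave function $H$ are bounded away from zero on $[1/2,3/2]$. Consequently,
$$\frac{\lambda^2D(\lambda)}{q_1q_2}=s^2u^2\,\Theta(\lambda)-(\lambda-1)(1+u-\lambda),\qquad0<\Theta(\lambda)=w_1(1-w_1)+O(\eta).$$

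Choose $c_0$ so small that $s^2\Theta\le3/16$. Then $D$ is positive at the endpoints of $[1,1+u]$ and negative at the midpoint. The two roots of (\ref{det}) are therefore $1+\xi_1$ and $1+u-\xi_2$, where $0<\xi_i\le u/4$ and
$$\xi_i(u-\xi_i)=s^2u^2\big(w_1(1-w_1)+O(\eta)\big).$$
Subtracting these equations gives $|\xi_1-\xi_2|=O(s^2u\eta)$. Hence
$$\delta(\bP)=\frac{|\xi_1-\xi_2|}{2+u}=O\big(c_0^2\,t^2\,\ow(u)/u^2\big).$$
Decrease $c_0$ to absorb the constant, and choose the best $u$.
\end{proof}

\begin{cor}
Suppose that $E(y)$ is bounded above and below by positive multiples of $\|y-\one\|_\infty^q$ near $\one$, for some $q\ge1$. As $t\to0$, the infimum of $\delta(\bP)$ over tuples with masses $a_j$ has exact order

\noindent{\rm(i)} $t^{\max\{q,2\}}$ under the condition $d(\bP)\ge t$, both for measures and over all von Neumann algebras;

\noindent{\rm(ii)} $t^q$ under the condition $\Delta(\bP)\ge t$, for measures;

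\noindent{\rm(iii)} $t^{\max\{q,2\}}$ under the condition $\Delta(\bP)\ge t$, over all von Neumann algebras, if the addition is linear.
\end{cor}

\begin{proof}
By convexity and continuity, $\omega(u)$ and $\ow(u)$ are comparable to $u^q$ on $(0,1/2]$. So $\omega_*(t)$ and $\ow_*(t)$ are comparable to $t^{\max\{q,2\}}$. Apply Theorems \ref{main} and \ref{opt}.
\end{proof}

The case $q=2$ includes every convex or concave $\varphi$ which is $C^2$ near $b$ with a definite Hessian there. Every $q\ge1$ occurs: take $a=\one$ and $\varphi(x)=\sum_j(x_j+c|x_j-1|^q-c)/(m-mc)$ with $0<c<1/q$.

\section{An interpretation of the quantum $f$-divergence}\label{sec-div}

In this section $\cM$ has a faithful normal finite trace $\Tr$. The functionals $P_1,P_2$ have densities $A,B$, and $A$ is invertible with finite spectrum. Write $A=\sum_{i=1}^N\alpha_ie_i$ for its spectral decomposition. For $f\ge0$, the $f$-divergence of Petz \cite{Pe} is
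$$D_f(P_2,P_1)=\sum_{i=1}^N\alpha_i\Tr\big(e_if(B/\alpha_i)e_i\big)\in[0,\infty].$$
This setting includes all pairs of matrices with $A$ positive definite. It also includes all pairs of measures with $p_1>0$: take $P_1$ as the trace, so that $A=1$, $B=p_2/p_1$ and $D_f(P_2,P_1)=\int f(p_2/p_1)p_1\,d\mu$.

For measures, the following formula is due to Hou and Ye \cite{HY} when $p_2/p_1$ is bounded above (for $\Phi_1$) or away from zero (for $\Psi_1$). For powers of matrices it is an expansion used in \cite{Be,CL1}.

\begin{thm}\label{var}
Let $P_1,P_2$ be as above and let $\varphi_1(1)=1$. Assume one of the following.

\noindent{\rm(a)} $\varphi_1,\varphi_2\in\Phi_1$; the left derivative $\gamma$ of $\varphi_1$ at $1$ is finite and nonzero; and $\varphi_2$ is convex, or $\varphi_2$ is concave, or $B$ is bounded.

\noindent{\rm(b)} $\varphi_1,\varphi_2\in\Psi_1$; the right derivative $\gamma$ of $\varphi_1$ at $1$ is finite and nonzero; and $P_2$ is faithful.

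\noindent Let $V(\ee)$ be $V_\varphi(P_1,P_2)$ for $\varphi(x)=\varphi_1(x_1)+\ee\varphi_2(x_2)$. Then, in $[0,\infty]$,
$$\gamma\lim_{\ee\to0^+}\frac{V(\ee)-P_1(1)}{\ee}=D_{\varphi_2}(P_2,P_1).$$
\end{thm}

\begin{proof}
Write $n(T)=\Tr\{T>0\}$, $k=\varphi_1-1$ and $\iota=\operatorname{sgn}\gamma$. Put
$$G(\lambda)=\varphi_2(B/\lambda),\qquad G_i=e_iG(\alpha_i)e_i,\qquad T_\ee(\lambda)=k(A/\lambda)+\ee G(\lambda).$$
Let $J_\ee=n(T_\ee)-n(T_0)\ge0$. By Theorem \ref{prop}(iv), $V(\ee)-P_1(1)=\iota\int_0^\infty J_\ee\,d\lambda$. We must show that
\begin{equation}\label{goal}
\lim_{\ee\to0^+}\frac1\ee\int_0^\infty J_\ee(\lambda)\,d\lambda=\frac1{|\gamma|}\sum_i\alpha_i\Tr G_i.
\end{equation}

Fix $0<\eta<|\gamma|$. For all small $\vartheta>0$, the intervals $I_i=\{\alpha_i(1+\iota u):0<u<\vartheta\}$ have disjoint closures, and
$$(|\gamma|-\eta)u\le-k(\alpha_i/\lambda)\le(|\gamma|+\eta)u\qquad\text{for }\lambda=\alpha_i(1+\iota u)\in I_i.$$
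As $k$ is strictly monotone, there is $c>0$ with two properties. First, $|k(\alpha_l/\lambda)|\ge c$ for $\lambda\in I_i$ and $l\ne i$. Second, $k(\alpha_l/\lambda)\le-c$ whenever this number is negative and $\lambda\notin I_l$.

\vskip2mm\noindent\emph{Lower bound.} Fix $i$ and $L>0$, and put $Y=\min\{G(\alpha_i(1+\iota\vartheta)),L\}$. For $\lambda\in I_i$ we have $G(\lambda)\ge Y$. The projection $f=\{T_0(\lambda)>0\}$ is orthogonal to $e_i$, and
$$e_iYf+fYe_i\ge-\eta e_i-(L^2/\eta)f.$$
So the compression of $T_\ee(\lambda)$ to $e_i+f$ dominates
$$e_i\big(\ee(Y-\eta)-(|\gamma|+\eta)u\big)e_i+(c-\ee L^2/\eta)f.$$
For small $\ee$, Lemma \ref{count}(ii),(iii) gives $J_\ee(\lambda)\ge n\big(e_i(\ee(Y-\eta)-(|\gamma|+\eta)u)e_i\big)$. When also $\ee L<|\gamma|\vartheta$, integration in $u$ yields
$$\int_{I_i}J_\ee\,d\lambda\ge\frac{\ee\,\alpha_i\Tr\big(e_i(Y-\eta)\big)}{|\gamma|+\eta}.$$
Sum over $i$, divide by $\ee$, and take the lower limit. Then let $\vartheta\downarrow0$, $L\uparrow\infty$ and $\eta\downarrow0$. By monotone convergence, the lower limit in (\ref{goal}) is at least the right side.

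\vskip2mm\noindent\emph{Upper bound.} We may assume that every $G_l$ is integrable. Let $\lambda$ be different from all $\alpha_l$, and now let $f=\{T_0(\lambda)<0\}$. Put $C=N(1+\eta)/\eta$. Let $c_l=1+\eta$ if $\lambda\in I_l$, and $c_l=C$ otherwise. Since $\sum_l1/c_l\le1$, the Cauchy-Schwarz inequality gives $fG(\lambda)f\le\sum_{e_l\le f}c_le_lG(\lambda)e_l$. By Lemma \ref{count}(ii),(iii),
\begin{equation}\label{terms}
J_\ee(\lambda)\le\sum_{l:\ k(\alpha_l/\lambda)<0}n\big(k(\alpha_l/\lambda)e_l+\ee c_le_lG(\lambda)e_l\big).
\end{equation}
In each term, the monotonicity of $\varphi_2$ gives $e_lG(\lambda)e_l\le G_l$. The integral of the $l$th term over $I_l$ is therefore at most
$$\frac{\ee(1+\eta)\,\alpha_l\Tr G_l}{|\gamma|-\eta}.$$
Off $I_l$, this term is at most $\Tr\{G_l>c/(\ee C)\}$, which is $o(\ee)$ uniformly in $\lambda$. So the remaining contribution from $\lambda\le\alpha:=\max_l\alpha_l$ is $o(\ee)$.

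In case (b), the sum (\ref{terms}) is empty for $\lambda>\alpha$. In case (a), there are a constant $C'$ and an integrable $U\ge0$ such that
$$e_lG(\lambda)e_l\le C'+U/\lambda\qquad(\lambda>\alpha).$$
Indeed, for convex $\varphi_2$ take $U=\alpha_lG_l$; for concave $\varphi_2$ use $\varphi_2(t)\le\varphi_2(1)(1+t)$; and for bounded $B$ take $U=0$. Once $\ee CC'\le c/2$, the integral of the $l$th term over $(\alpha,\infty)\setminus I_l$ is at most
$$\int_\alpha^\infty n(2\ee CU/c-\lambda)\,d\lambda=\Tr(2\ee CU/c-\alpha)_+,$$
which is $o(\ee)$ by dominated convergence. Letting $\eta\downarrow0$ completes the proof of (\ref{goal}).
\end{proof}

\section{Closing Remarks}

The dual functional Orlicz-Brunn-Minkowski inequality holds on every von Neumann algebra under the same scalar hypotheses as for measures, and so does its characterization of equality. When the lower and upper moduli are comparable, noncommutativity does not change the order of stability in the Bures distance. In total variation it can, and $2\times2$ matrices already show the full effect.

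Three questions are left open. For a nonlinear addition of noncommuting functionals, Definition \ref{def} supplies only the total mass, and we do not know a natural functional with that mass. When $\omega$ and $\ow$ are not comparable, Theorems \ref{main} and \ref{opt} need not determine the exact order of stability. Finally, Theorem \ref{var} assumes a finite trace and a first density with finite spectrum; it would be interesting to know when it extends to the $f$-divergence defined by the relative modular operator.

\end{document}
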